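\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bbh}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bvep}{\boldsymbol{\varepsilon}}
\newcommand{\veps}{\varepsilon}
\newcommand{\lam}{\lambda}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\FDh}{\widehat{\mathrm{FD}}}
\newcommand{\mFDRh}{\widehat{\mathrm{mFDR}}}
\newcommand{\FDP}{\mathrm{FDP}}
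\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf Simultaneous bounds on marginal false discoveries\\ for the high-dimensional lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal false discovery rate (mFDR) estimator of Breheny measures how many of the features selected by the lasso are pure noise. The theorem behind it assumes a fixed number $p$ of features, uncorrelated noise features, and one prespecified penalty. Here, all three restrictions are removed. We first extend the normal limit to arbitrary $p$, with a finite-sample error bound. We then allow the noise features to be non-Gaussian and arbitrarily dependent, and bound the number actually selected, rather than its expectation. With asymptotic probability at least $1-\alpha$, the false discovery proportion is at most $1/\alpha$ times the estimated mFDR, simultaneously for all sparse fits on a fine grid of penalties. The factor $1/\alpha$ improves to $1+o_p(1)$ once the estimated number of false discoveries is large compared with $\log p$. Both the factor $1/\alpha$ and the threshold $\log p$ are sharp. These bounds give false discovery rate guarantees when the penalty is chosen from the data. For random designs, the number of non-noise features may be as large as $o(n/\log^3 p)$.
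\end{abstract}

\section{Introduction}

An analyst who fits the lasso \citep{Tibshirani1996} typically looks over many values of the penalty before settling on one. The natural question at that point is, ``How many noise features are in the model I ended up with?'' \citet{Breheny2019} proposed a simple answer, the marginal false discovery rate (mFDR) estimator, and suggested using it to choose the penalty. His main theorem shows that the statistic governing the selection of a noise feature is asymptotically normal. It assumes that the number of features is fixed, that the noise features are uncorrelated, and that the penalty is given in advance. Growing dimension is left open there and in the likelihood-based extension of \citet{Miller2019}. Correlated noise is treated through a two-variable calculation and simulations.

Two other lines of work bear on this question. One assumes enough about the design to describe the lasso precisely. \citet{SuBC2017} find the limiting false discovery proportion along the path for independent Gaussian features, while \citet{Celentano2023} and \citet{Bellec2023} obtain normal approximations for Gaussian designs with well-conditioned covariance. Closer to the marginal point of view, \citet{Drysdale2019} use leave-one-feature-out residuals to bound the expected number of noise selections at a fixed penalty, on the assumption that a normal approximation is conservative.

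The other line assumes nothing about the design, but studies the size of the whole model. Its mean is the degrees of freedom of the lasso \citep{Zou2007,Tibshirani2012}, and \citet{Bellec2021} show that its variance exceeds its mean by at most a logarithmic factor. These results do not say how much of the model is noise.

In this paper, I show that Breheny's estimator, without modification, bounds the realized number of noise features in all sparse models on a grid of penalties at once. Nothing is assumed about the dependence among the noise features, which may be discrete, exactly collinear, or driven by strong common factors. A bound on the expectation at each penalty would not give this. The lasso path is not monotone, and selections of correlated features are dependent, so the usual martingale arguments are unavailable. Even for univariate two-sided tests, Gaussian correlation can push the procedure of \citet{Benjamini1995} above its nominal level \citep{Dobriban2026,Lei2026}.

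\section{Marginal false discovery rates}

We work with the model $\y=\X\bb+\bvep$, where $\bvep\sim N(\mathbf{0},\sigma^2\mathbf{I})$. The $n\times p$ matrix $\X$ is either fixed or independent of $\bvep$, and its columns satisfy $\norm{\x_j}^2=n$. For $\lam>0$, the lasso estimate $\bbh$ minimizes
\[
\frac{1}{2n}\norm{\y-\X\bb}^2+\lam\norm{\bb}_1 .
\]
If there are several minimizers, we take the one for which $(\abs{\widehat\beta_1},\ldots,\abs{\widehat\beta_p})$ is lexicographically smallest. Let $\cS(\lam)$ be its support, $\br=\y-\X\bbh$ the residual, and $\br_j=\br+\x_j\widehat\beta_j$ the partial residual. By the Karush--Kuhn--Tucker (KKT) conditions, $j\in\cS(\lam)$ exactly when $\abs{T_j}>t$, where
\[
T_j=\frac{\x_j'\br_j}{\sigma\sqrt n},\qquad t=\frac{\sqrt n\lam}{\sigma}.
\]

The features are divided into a set $\cN$ of noise features, with $\beta_j=0$, and its complement $\cA$. The set $\cA$ holds both the features that affect the outcome and those correlated with them. The number of marginal false discoveries is
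\[
V(\lam)=\abs{\cS(\lam)\cap\cN}=\#\{j\in\cN:\abs{T_j}>t\},
\]
and the estimators of \citet{Breheny2019} are
\begin{equation}\label{eq:est}
\FDh(\lam)=2p\,\Phi(-\sqrt n\lam/\hat\sigma),\qquad
\mFDRh(\lam)=\frac{\FDh(\lam)}{\abs{\cS(\lam)}},\qquad
\hat\sigma^2=\frac{\br'\br}{n-\abs{\cS(\lam)}} .
\end{equation}
Theorem~2 of that paper states that $T_j$ converges in distribution to $N(0,1)$ for $j\in\cN$, provided that $p$ is fixed, $\sqrt n\lam$ is bounded, and $\X'\X/n$ tends to a block diagonal matrix whose $\cN$ block is the identity.

Below, every quantity may depend on $n$, and limits are taken as $n\to\infty$. Proofs are in the Appendix.

\section{Independent noise features}

We begin with a single feature. Let $\bbh^{(j)}$ be the lasso estimate computed without feature $j$, and put
\[
G_j=\frac{\x_j'(\X\bb-\X_{-j}\bbh^{(j)})}{\sigma\sqrt n}.
\]

\begin{theorem}\label{Thm:ind}
For any $n$, $p$, $\lam$ and $j$, any real $x$ and any $a>0$,
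\[
\Phi(-x-a)-\gamma\le\Pr(T_j>x)\le\Phi(-x+a)+\gamma,
\qquad \gamma=e^{(\abs{x}-t)_+^2/2}\,\Pr(\abs{G_j}>a)^{1/2}.
\]
Hence $T_j$ converges in distribution to $N(0,1)$ whenever $G_j=o_p(1)$. In particular, this holds if $\beta_j=0$, $\x_j$ is centered, has exchangeable entries and is independent of $\X_{-j}$, and $\norm{\X\bb-\X_{-j}\bbh^{(j)}}^2=o_p(n\sigma^2)$.
\end{theorem}

In the original setting, $G_j$ is the product of the vanishing vector $\x_j'\X_{-j}/n$ and a rescaled estimation error that is bounded in probability. Theorem~\ref{Thm:ind} therefore contains the original result. For an independent noise feature it asks only for consistent prediction. This holds for every design when $p\to\infty$, $\lam=\sigma\sqrt{2\log p/n}$ and $\lam\norm{\bb}_1=o(\sigma^2)$; see \citet[Chapter~6]{Buhlmann2011}.

The bound also reaches the far tails used in \eqref{eq:est}. If $p\to\infty$ and $\Pr(\abs{G_j}>a)\le p^{-5}$ for some $a=o(1/\sqrt{\log p})$, then $\Pr(T_j>x)/\Phi(-x)\to1$ uniformly over $0\le x\le\sqrt{2\log p}$.

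\section{Correlated noise features}

When the noise features are correlated with one another, $G_j$ need not be small. We therefore study the statistics $T_j$ jointly, through the count $V(\lam)$.

\subsection{Conditions}

Let $\Lambda$ be a prespecified finite grid of penalties, and let $k\ge1$ be the largest model size under consideration. The fits of interest are indexed by the random set
\[
\Lambda_k=\{\lam\in\Lambda:\abs{\cS(\lam)}\le k\}.
\]
Write $\widetilde{\bb}(\lam)$ for the lasso estimate computed from $\X_\cA$ alone. We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item $p\to\infty$, $k=o(p)$, $k\log^2p=o(n)$, and $\log\abs{\Lambda}=o\{(\log p)^{1/4}\}$.
\item For some nonrandom $\eta=o(1/\log p)$, the following hold with probability tending to one.
\begin{enumerate}[label=(\alph*)]
\item $\abs{\mathbf v'\mathbf w}\le\eta\norm{\mathbf v}\norm{\mathbf w}$ whenever $\mathbf v$ is a linear combination of at most $2k$ columns of $\X_\cA$ and $\mathbf w$ is a linear combination of at most $k$ columns of $\X_\cN$.
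\item For every $\lam\in\Lambda$, $\widetilde{\bb}(\lam)$ has at most $k$ nonzero entries, and
\[
\max_{j\in\cN}\tfrac1n\abs{\x_j'\X_\cA\{\bb_\cA-\widetilde{\bb}(\lam)\}}\le\eta(\lam+\sigma/\sqrt n).
\]
\end{enumerate}
\end{enumerate}

Condition (A1) permits fine grids. For example, a geometric grid with ratio $1+1/\log^2p$ that spans a factor of $p$ has $O(\log^3p)$ points. On this grid, $2p\Phi(-t)$ changes by a factor $1+o(1)$ between neighbors throughout the range $t=O(\sqrt{\log p})$.

Condition (A2) is the high-dimensional form of the requirement that the off-diagonal block of $\X'\X/n$ vanish. It places no restriction on $\X_\cN'\X_\cN$. The next result shows that it follows from the independence of the two blocks.

\begin{proposition}\label{Prop:design}
Let $\X$ be obtained by centering and scaling the columns of a matrix with independent, identically distributed rows $(g_\cA,g_\cN)$ whose coordinates have mean zero and variance one. Suppose that $g_\cA$ and $g_\cN$ are independent and that, with constants not depending on $n$,
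\begin{enumerate}[(i)]
\item each coordinate of $g_\cN$ is sub-Gaussian;
\item $g_\cA=\Sigma_\cA^{1/2}\xi$ for an isotropic sub-Gaussian vector $\xi$, and the eigenvalues of $\Sigma_\cA$ are bounded away from zero.
\end{enumerate}
If {\rm (A1)} holds, $\abs{\cA}\le k$ and $k\log^3p=o(n)$, then {\rm (A2)} holds for every $\bb_\cA$.
\end{proposition}

Only the one-dimensional distributions of the noise features enter here. Genotypes of common variants, for instance, are covered under any pattern of linkage disequilibrium among the noise features. The signals may be of any strength.

\subsection{Theory}

The following is the main result of the paper.

\begin{theorem}\label{Thm:main}
Suppose that {\rm (A1)} and {\rm (A2)} hold.
\begin{enumerate}[(i)]
\item For every $\alpha\in(0,1)$,
\[
\limsup\ \Pr\bigl\{V(\lam)\ge\FDh(\lam)/\alpha\ \text{ for some }\lam\in\Lambda_k\bigr\}\le\alpha .
\]
\item For every sequence $d$ with $d/\log p\to\infty$,
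\[
\max_{\lam\in\Lambda_k}\frac{V(\lam)}{\FDh(\lam)+d}\le1+o_p(1).
\]
\end{enumerate}
\end{theorem}

By part (i), the curve $\mFDRh(\lam)/\alpha$ is an asymptotic upper confidence band for the proportion of noise features in the model. An unbiased estimate of $V(\lam)$ would give the factor $1/\alpha$ at one penalty, by Markov's inequality. Here the same factor covers the entire grid. For orthonormal designs with known $\sigma$, this is the inequality of \citet{Daniels1945} and \citet{Simes1986}. Part (ii) shows that $\FDh$ is itself an asymptotic upper bound once it is large compared with $\log p$.

The proof passes from the count $V$ to the $L_1$ norm $L$ of the noise coefficients, which is far more stable. A change of variables bounds $V$ in terms of $L$. Convexity then compares $L$ with its counterpart $L_0$ in a regression of $\bvep$ on $\X_\cN$ alone. What remains depends on the size of $2p\Phi(-t)$. When it is large compared with $\log p$, $L_0$ concentrates. When it is small, every selected noise feature nearly passes the univariate test at threshold $t$. A differential inequality bridges the two ranges: as $t$ decreases, $L_0$ grows asymptotically no faster than $\Phi(-t)$.

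\subsection{Choosing the penalty}

Fix $q\in(0,1)$. Let $\widehat\cS$ be either the empty set or a model $\cS(\hat\lam)$, where $\hat\lam\in\Lambda_k$ is chosen from the data in any way such that $\mFDRh(\hat\lam)\le q$. Breheny's rule takes the smallest such penalty. The false discovery proportion is $\FDP=\abs{\widehat\cS\cap\cN}/\max(\abs{\widehat\cS},1)$.

\begin{theorem}\label{Thm:fdr}
Suppose that {\rm (A1)} and {\rm (A2)} hold.
\begin{enumerate}[(i)]
\item If $\abs{\widehat\cS}/\log p\to\infty$ in probability, then $\FDP\le q+o_p(1)$.
\item If $\abs{\widehat\cS\cap\cA}=\nu\{1+o_p(1)\}$ for some nonrandom sequence of integers $\nu\ge0$, then $\limsup\Ex(\FDP)\le q$.
\item In all cases, $\limsup\Ex(\FDP)\le q\{1+\log(1/q)\}$.
\end{enumerate}
\end{theorem}

In part (ii), $\nu$ may be zero, bounded or divergent. It thus covers the case in which every feature is noise, as well as the case of a few strong signals that are reliably found. Part (iii) follows from Theorem~\ref{Thm:main} by the linking argument of \citet{Su2018}.

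\subsection{Sharpness}

Neither part of Theorem~\ref{Thm:main} can be improved, even when there is no signal.

\begin{proposition}\label{Prop:sharp}
Let $\cA=\emptyset$, $n=p+1$ and $k=\lfloor\sqrt p\rfloor$.
\begin{enumerate}[(i)]
\item For an orthonormal design and a suitable grid satisfying {\rm (A1)}, the probability in Theorem~\ref{Thm:main}(i) tends to $\alpha$.
\item If $0\le d=o(\log p)$, there are an equicorrelated design and a single penalty for which $V/(\FDh+d)$ converges in distribution to $e^{-1/2}\cosh Z$, where $Z\sim N(0,1)$.
\end{enumerate}
\end{proposition}

The first statement shows that uncorrelated noise is asymptotically the worst case for the simultaneous bound. The second shows that, below the scale $\log p$, a weak common factor can inflate the count by any fixed multiple with probability bounded away from zero. For univariate tests, the effect of such factors was studied by \citet{Efron2007}, and the same hyperbolic cosine appears in \citet{Lei2026}.

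\section{Discussion}

The mFDR estimator is computed as if the noise features were independent and the penalty were fixed. The results above show how to interpret it when neither is true. For any sparse model on the grid, dividing it by $\alpha$ gives an asymptotic upper confidence bound. For models much larger than $\log p$, requiring it to be at most $q$ controls the realized false discovery proportion.

The guarantees have limits. The error terms in the proof of Theorem~\ref{Thm:main} decay only logarithmically in $p$. The arguments use normal errors, a prespecified grid and the convexity of the lasso, so they do not cover nonconvex penalties. Finally, when the number of true discoveries is both small and variable, I do not know whether the logarithmic factor in Theorem~\ref{Thm:fdr}(iii) is needed for Breheny's particular rule.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
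\renewcommand{\theequation}{A.\arabic{equation}}

Rescale so that $\sigma=1$ and the design $U=\X/\sqrt n$ has unit columns $u_j$. Boldface is dropped from here on. Then $y=\mu+\veps$, and the lasso solution $b$ minimizes $\frac12\norm{y-Ub}^2+t\norm{b}_1$. We regard $\Lambda$ and $\Lambda_k$ as sets of values of $t$. Put
\[
z_j=u_j'\veps,\qquad F=U_\cN b_\cN,\qquad L=\norm{b_\cN}_1 .
\]
The residual $r$ is the projection of $y$ onto $\cC_t=\{v:\abs{u_j'v}\le t\text{ for all }j\}$ \citep{Tibshirani2012}. The KKT conditions say that $r\in\cC_t$ and $b_ju_j'r=t\abs{b_j}$ for all $j$.

\begin{proof}[Proof of Theorem~\ref{Thm:ind}]
Let $\Pi$ be the projection onto $\{v:\abs{u_i'v}\le t\text{ for }i\ne j\}$, and put $\psi(c)=u_j'\Pi(y-cu_j)$. Projections onto convex sets are monotone maps, so $\psi$ is nonincreasing. Let $c(x)=\mathrm{sign}(x)(\abs x-t)_+$. Both $c(x)$ and $x-c(x)$ are nondecreasing, so $\psi\{c(x)\}+c(x)-x$ is nonincreasing in $x$. This function vanishes at $x=T_j$, because $b_j=c(T_j)$, $r=\Pi(y-b_ju_j)$ and $T_j=u_j'r+b_j$.

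Define $g(y)=u_j'\{\mu-y+\Pi(y)\}$. Then $G_j=g(y)$ and $\psi(c)+c=z_j+g(y-cu_j)$. With $c=c(x)$, it follows that
\[
\{z_j+g(y-cu_j)>x\}\subseteq\{T_j>x\}\subseteq\{z_j+g(y-cu_j)\ge x\}.
\]
Given $U$, the likelihood ratio of $y-cu_j$ relative to $y$ is $\exp(-cz_j-c^2/2)$, which has second moment $e^{c^2}$. The Cauchy--Schwarz inequality gives $\Pr\{\abs{g(y-cu_j)}>a\}\le\gamma$. Since $z_j\sim N(0,1)$, the stated bounds follow. The limit is obtained by letting $n\to\infty$ and then $a\to0$.

Under the last set of conditions, $\Ex(u_ju_j')$ has operator norm $1/(n-1)$. The second moment of $G_j$, given the other columns and $\veps$, is therefore at most $\norm{\mu-y+\Pi(y)}^2/(n-1)=o_p(1)$.
\end{proof}

\subsection*{Preliminaries}

Below, ``w.h.p.'' means with probability tending to one, and $C$ is an absolute constant that may change from line to line. Set
\[
m(t)=2p\Phi(-t),\quad \tau=m^{-1},\quad t_*=\sqrt{2\log p},\quad M=(\log p)^{1/4},\quad t_M=\tau(M).
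\]
We repeatedly use the normal hazard bounds
\begin{equation}\label{eq:haz}
t\le-m'(t)/m(t)\le t+1\qquad(t\ge0).
\end{equation}
Since $m(t_*)$ is of order $1/t_*$, we have $\max_j\abs{z_j}\le t_*$ w.h.p. Also, $0\le t_*-\tau(x)=O(\log t_*/t_*)$ uniformly for $x$ between a positive constant and $\log^3p$.

If $P$ projects onto a fixed space of dimension at most $v$, Gaussian concentration gives $\Pr\{\norm{P\veps}>\sqrt v(t_*+2)\}\le p^{-v}e^{-vt_*}$. By a union bound, w.h.p.
\begin{equation}\label{eq:union}
\norm{P\veps}^2\le v(t_*+2)^2
\end{equation}
for every $v$ and every projection $P$ onto the span of $v$ of the vectors $u_1,\ldots,u_p,\mu$.

The probability bounds in the lemmas are conditional on the design and do not depend on it, so they apply to random designs as well. The first lemma is an exponential form of Stein's identity for a subset of the coefficients. The change of variables is related to the Steiner formula of \citet{McCoy2014} and to the KKT parametrization of \citet{Zhou2014}.

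\begin{lemma}\label{Lem:exp}
For every design, mean $\mu$, $t>0$ and $\theta>-1$,
\[
\Ex\exp\{V\log(1+\theta)-\theta\veps'F-\theta^2\norm F^2/2\}=1 .
\]
\end{lemma}

\begin{proof}
Let $E=\{j:\abs{u_j'r}=t\}$ and $s_j=\mathrm{sign}(u_j'r)$. The solutions are the vectors supported on $E$ with $Ub=y-r$ and $s_jb_j\ge0$. A solution $b$ is the lexicographic one exactly when there is no vector $v$ supported on $E$ such that $Uv=0$, $s_jv_j\ge0$ wherever $b_j=0$, and the first nonzero $s_jv_j$ is negative. This criterion depends only on $r$ and the support of $b$. It also forces the selected columns to be linearly independent, since a dependence among them would provide such a $v$, up to sign.

Consequently, the response $\Psi_\theta(y)=y+\theta F(y)$ has the same residual as $y$, and its lexicographic solution is $(b_\cA,(1+\theta)b_\cN)$. Partition $\mathbb R^n$ into the finitely many semialgebraic sets on which the support $S$ and sign vector $s$ are constant. Then $\Psi_\theta$ maps each set bijectively onto itself, with inverse $\Psi_{-\theta/(1+\theta)}$. On such a set,
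\begin{equation}\label{eq:affine}
b_S=(U_S'U_S)^{-1}(U_S'y-ts).
\end{equation}
So $F$ is affine in $y$ with linear part $U_SH(U_S'U_S)^{-1}U_S'$, where $H$ is the diagonal projection onto the coordinates in $\cN$. This matrix is idempotent of rank $V$. The Jacobian of $\Psi_\theta$ is thus $(1+\theta)^V$. With $\phi_n$ the standard normal density, $1=\int\phi_n\{\Psi_\theta(y)-\mu\}(1+\theta)^V\,dy$, which is the assertion.
\end{proof}

\subsection*{The pure noise problem}

Let $V_0(t)$, $F_0(t)$ and $L_0(t)$ be the model size, fit and $L_1$ norm for the lasso regression of $\veps$ on $U_\cN$. The KKT conditions give $\veps'F_0=tL_0+\norm{F_0}^2$. Hence
\[
D(t):=\tfrac12\norm{F_0(t)}^2=\max_b\{\veps'U_\cN b-\tfrac12\norm{U_\cN b}^2-t\norm b_1\}
\]
is convex in $t$ and vanishes for large $t$. The residual, and with it $L_0$, is continuous in $t$. Thus $D'=-L_0$, and both $D$ and $L_0$ are nonincreasing. By \eqref{eq:affine}, $L_0$ is piecewise affine.

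\begin{lemma}\label{Lem:mom}
For $t>0$, with $m=m(t)$,
\[
\Ex(tL_0+\norm{F_0}^2)\le\Ex V_0\le m,\qquad \mathrm{Var}(D)\le\Ex\norm{F_0}^2\le2m/t^2 .
\]
If $m\ge4$, then $\Ex\abs{V_0-tL_0}\le6\sqrt m+2m/t^2$.
\end{lemma}

\begin{proof}
Let $f(\veps)$ be the inner product of $u_j$ with the residual obtained when feature $j$ is left out. If $\abs{f}<t$, that residual is also the full residual and $j$ is not selected. The residual is a projection onto a symmetric convex set, so $f$ is odd and $1$-Lipschitz. By the Gaussian isoperimetric inequality \citep{Borell1975}, a $1$-Lipschitz function with median zero satisfies $\Pr(\abs f\ge t)\le2\Phi(-t)$. Summing over $j$ gives $\Ex V_0\le m$.

Let $Y_\theta$ be the exponent in Lemma~\ref{Lem:exp}, applied to the pure noise problem. Jensen's inequality gives $\Ex Y_\theta\le0$. Dividing by $\theta<0$ and letting $\theta\to0$ yields $\Ex\veps'F_0\le\Ex V_0$, which proves the first assertion. By \eqref{eq:haz},
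\[
\Ex D(t)=\int_t^\infty\Ex L_0(x)\,dx\le\int_t^\infty\frac{m(x)}{x}\,dx\le\frac{m}{t^2}.
\]
As a function of $\veps$, $D$ is half the squared distance to a convex set and has gradient $F_0$. The variance bound is then the Gaussian Poincar\'e inequality.

Finally, $\log(1+\theta)\ge\theta-\theta^2$ for $\abs\theta\le1/2$, and $Y_\theta\le e^{Y_\theta}$. Therefore
\[
\theta(V_0-\veps'F_0)\le e^{Y_\theta}+\theta^2(V_0+\norm{F_0}^2).
\]
For $\theta=\pm m^{-1/2}$, the right side is nonnegative with mean at most $3$. Hence $\Ex\abs{V_0-\veps'F_0}\le6\sqrt m$, and the last assertion follows.
\end{proof}

Define $\ell(t)=tL_0(t)/m(t)$ and $W=\ell(t_M)$. By Lemma~\ref{Lem:mom}, $\Ex W\le1$.

\begin{lemma}\label{Lem:path}
As $p\to\infty$, the following hold.
\begin{enumerate}[(a)]
\item If $d/\log p\to\infty$, then $\sup\{\ell(t):t\ge3,\ m(t)\ge d\}\le1+o_p(1)$.
\item $\sup\{\ell(t):M\le m(t)\le\log^3p\}\le W+o_p(1)$.
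\item $\sup\{t^2D(t)/m(t):3\le t\le t_M\}=O_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $a\in(0,1/2)$. For the integers $i\ge0$ with $de^{ai}\le m(2)$, set $t_i=\tau(de^{ai})$ and $h_i=a/t_i$, and let
\[
B_i=\{D(t_i-h_i)-D(t_i)\}/h_i .
\]
Then $L_0(t_i)\le B_i\le L_0(t_i-h_i)$. Lemma~\ref{Lem:mom} and \eqref{eq:haz} give $\Ex B_i\le e^{Ca}m(t_i)/t_i$ and $\mathrm{Var}(B_i)\le Cm(t_i)/a^2$. By Chebyshev's inequality,
\[
\sum_i\Pr\{B_i>\Ex B_i+am(t_i)/t_i\}\le\sum_i\frac{Ct_*^2}{a^4de^{ai}}\longrightarrow0 .
\]
Each $t$ in the stated range lies in some $[t_i,t_{i-1}]$. There $t\le t_i+a/t_i$, $m(t_i)\le e^am(t)$ and $L_0(t)\le B_i$. The supremum is therefore at most $e^{Ca}$ w.h.p., and $a$ was arbitrary.

(b) Let $J$ be the interval of values of $t$ in question. On $J$ we have $t_*-t=O(\log t_*/t_*)$. Away from finitely many points, the support $S$ and signs $s$ are locally constant in $t$. Let $P_S$ project onto the span of the selected columns, and let $r_0=\veps-F_0$. By \eqref{eq:affine},
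\[
-L_0'=s'(U_S'U_S)^{-1}s=\norm{P_Sr_0}^2/t^2\le\norm{P_S\veps}^2/t^2 .
\]
The inequality holds because $P_S\veps=P_Sr_0+F_0$ and $r_0'F_0\ge0$. On the event \eqref{eq:union}, we get $-L_0'\le(1+C/t_*)V_0$ on $J$. Then \eqref{eq:haz} gives
\[
-\Bigl(\frac{L_0}{m}\Bigr)'\le\frac{-L_0'-tL_0}{m}\le Q:=\frac{\abs{V_0-tL_0}+CV_0/t_*}{m}.
\]
Integrate from $t$ to $t_M$ and multiply by $t\le t_M$. This gives $\ell(t)\le W+t_M\int_JQ$ for all $t\in J$. Lemma~\ref{Lem:mom} shows that $\Ex Q\le6m^{-1/2}+C/t_*$. Using \eqref{eq:haz} again,
\[
t_M\int_J\Ex Q=O(M^{-1/2})+O(\log t_*/t_*)\longrightarrow0 .
\]

(c) By (a) and (b), $\ell^*=\sup_{3\le t\le t_M}\ell(t)$ is $O_p(1)$. For such $t$,
\[
D(t)=D(t_M)+\int_t^{t_M}L_0\le D(t_M)+\ell^*m(t)/t^2 .
\]
It remains to note that $\Ex D(t_M)\le M/t_M^2$ and that $M/t_M^2\le m(t)/t^2$.
\end{proof}

\subsection*{Removing the signal}

Let $\tilde b$ and $\tilde r$ be the lasso solution and residual based on $U_\cA$ alone. Put
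\[
\delta=\mu-U_\cA\tilde b,\qquad\Delta=U_\cA(b_\cA-\tilde b),\qquad\eta_t=\eta(t+1).
\]
Then $\tilde r=\veps+\delta$ and
\begin{equation}\label{eq:res}
r=\veps+\delta-\Delta-F .
\end{equation}
Condition (A2) states that $\abs{u_j'\delta}\le\eta_t$ for $j\in\cN$. We may assume $\eta\le1/2$.

\begin{lemma}\label{Lem:comp}
On the event in {\rm (A2)}, if $t\in\Lambda_k$ and $2\eta_t\le h<t$, then
\begin{gather*}
\norm\Delta\le\eta\norm F,\qquad \norm F\le2\norm{F_0(t-h)},\qquad \veps'F\le(t+\eta_t)L+\norm F^2,\\
(h-\eta_t)L\le(h+\eta_t)L_0(t-h)+\eta^2\norm F^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The KKT conditions for the features in $\cA$ give $\Delta'(r-\tilde r)\ge0$, that is, $\norm\Delta^2\le-\Delta'F$. The vector $\Delta$ involves at most $2k$ columns and $F$ at most $k$. Hence $-\Delta'F\le\eta\norm\Delta\norm F$. This proves the first inequality and shows that $0\le-\Delta'F\le\eta^2\norm F^2$. The third inequality follows from \eqref{eq:res}, since $r'F=tL$ and $\abs{\delta'F}\le\eta_tL$.

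Now evaluate $F_0$, $L_0$ and $r_0=\veps-F_0$ at $t-h$. The KKT conditions for the features in $\cN$ give
\[
F'(r-r_0)\ge hL,\qquad F_0'(r-r_0)\le hL_0,
\]
where the primes denote transposes. Moreover, $r-r_0=\delta-\Delta-(F-F_0)$. The first of these relations yields
\[
hL\le\eta_tL-(1-\eta^2)\norm F^2+\norm F\norm{F_0},
\]
so $\norm F\le2\norm{F_0}$. Subtracting the second from the first yields
\[
h(L-L_0)\le\eta_t(L+L_0)+\norm{F-F_0}\norm\Delta-\norm{F-F_0}^2\le\eta_t(L+L_0)+\norm\Delta^2/4,
\]
which gives the last inequality.
\end{proof}

\subsection*{Univariate exceedances}

Let $R(t)=\#\{j\in\cN:\abs{z_j}>t\}$. The next lemma adapts the monotonicity argument of \citet{Benjamini2001} to the extreme tail, where negative correlations have a negligible effect. See \citet{Wei2026} for a related two-sided Simes bound in growing dimension.

\begin{lemma}\label{Lem:simes}
Fix $\alpha\in(0,1)$. Let $\nu\ge0$ and $1\le K=O(M)$ be nonrandom integers, and put $c_i=\tau(\alpha i)$. Let $I$ be the largest $i\in\{1,\ldots,K\}$ with $\nu+R(c_i)\ge i$, and let $Y=R(c_I)/I$. If there is no such $i$, set $I=Y=0$. Then $\Ex Y\le\alpha+o(1)$.
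\end{lemma}

\begin{proof}
List the at most $2p$ variables $\pm z_j$, $j\in\cN$, as $\zeta_l$. Then $Y=\sum_l1\{I\ge1,\ \zeta_l>c_I\}/I$. Terms with $\zeta_l>t_*$ contribute at most $m(t_*)=o(1)$ to the mean, and terms with $\zeta_l\le c_K$ vanish. It remains to treat values in $J=(c_K,t_*]$, an interval of length $\abs J=O(\log t_*/t_*)$.

Fix one of the variables and call it $z$. Write $\zeta_l=\rho_lz+w_l$, where $w=(w_l)$ is independent of $z$. Call $w$ \emph{bad} if $\rho_lz+w_l=c_i$ for some $z\in J$, some $i\le K$ and some $l$ with $\rho_l<0$. This cannot happen when $\rho_l=-1$. When $\rho_l=-\rho\in(-1,0)$, it requires $w_l$ to fall in an interval of length $\rho\abs J$ lying above $(1+\rho)c_K$. A centered normal density with variance at most one is bounded by the standard normal density $\phi(x)$ for $x\ge1$. So for each $l$ and $i$ the probability is at most
\[
\abs J\,\phi(c_K)\,\rho e^{-\rho c_K^2}\le\abs J\,\phi(c_K)/c_K^2 .
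\]
By \eqref{eq:haz}, $2p\phi(c_K)\le(c_K+1)\alpha K$. Thus $w$ is bad with probability $O(K^2\log t_*/t_*^2)$. Multiplying by $\Phi(-c_K)$ and summing over the choices of $z$, the bad cases contribute $O(K^3\log t_*/t_*^2)$ to $\Ex Y$. This is $o(1)$ because $K=O(t_*^{1/2})$.

If $w$ is not bad, every $R(c_i)$ is nondecreasing in $z\in J$, and so is $I$. Suppose that the set $\{z\in J:I\ge1,\ z>c_I\}$ is nonempty. Let $i_0$ be the least value of $I$ on it, attained at $z_0$. Every point $z$ of the set exceeds $c_{i_0}$, since either $I(z)=i_0$ or $z>z_0$. The conditional mean of the term belonging to $z$, restricted to $J$, is therefore at most $\Phi(-c_{i_0})/i_0=\alpha/(2p)$. Summing over the choices of $z$ completes the proof.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{Thm:main} and~\ref{Thm:fdr}]
We work on the event in (A2). All $o_p$ and $O_p$ terms are uniform over the indicated values of $t\in\Lambda_k$.

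\medskip\noindent\emph{Step 1: reductions.}
If $t>t_*+1$, then w.h.p.\ $\abs{u_j'\tilde r}\le t_*+\eta_t<t$ for all $j\in\cN$. In that case $r=\tilde r$ and $V(t)=0$. We may therefore assume $t\le t_*+1$, so that $t\eta_t=o(1)$.

The vector $r-\veps$ lies in the span of $\mu$ and at most $k$ columns. By \eqref{eq:union} and (A1),
\[
\hat\sigma^2\ge\{\norm\veps^2-(k+1)(t_*+2)^2\}/n=1-o_p(1/\log p).
\]
It follows from \eqref{eq:haz} that
\begin{equation}\label{eq:sig}
\FDh=m(t/\hat\sigma)\ge\{1-o_p(1)\}\,m(t).
\end{equation}

\medskip\noindent\emph{Step 2: the range $m(t)\ge M$.}
We show that, whenever $d/\log p\to\infty$,
\begin{align}
V(t)&\le\{1+o_p(1)\}\,m(t)&&\text{if }m(t)\ge d,\label{eq:large}\\
V(t)&\le\{W+o_p(1)\}\,m(t)&&\text{if }M\le m(t)\le\log^2p.\label{eq:mid}
\end{align}
If $m(t)\ge\sqrt{kp}$, then $V/m\le\sqrt{k/p}\to0$. We may thus assume $t\ge\tau(\sqrt{kp})$, which tends to infinity. Fix $a\in(0,1/2)$ and take $h=a/t$. Then $\eta_t/h\to0$ and $m(t-h)\le e^{2a}m(t)$. Lemmas~\ref{Lem:comp} and~\ref{Lem:path}(c) give $\norm F^2=O_p\{m(t)/t^2\}$. Since $\ell(t-h)=O_p(1)$, the last two inequalities of Lemma~\ref{Lem:comp} now give
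\[
\veps'F\le\{e^{2a}\ell(t-h)+o_p(1)\}\,m(t).
\]
Lemma~\ref{Lem:exp}, Markov's inequality and a union bound show that w.h.p., for every $t\in\Lambda$,
\[
V\log(1+a)\le a\,\veps'F+a^2\norm F^2/2+\log\abs\Lambda+\sqrt M .
\]
The last two terms are $o(M)$, and $a/\log(1+a)\le e^a$. Hence
\[
V(t)/m(t)\le e^{3a}\ell(t-h)+o_p(1).
\]
Apply Lemma~\ref{Lem:path}(a) and (b), and let $a\to0$. As $W=O_p(1)$, this proves \eqref{eq:large} and \eqref{eq:mid}.

\medskip\noindent\emph{Step 3: the range $m(t)\le M$.}
Here $t_M\le t\le t_*+1$. Apply Lemma~\ref{Lem:comp} with $h=1/t$. The quantities $L_0(t-h)$ and $\norm{F_0(t-h)}$ are bounded by their values at $t_M-1/t_M$. Lemma~\ref{Lem:mom} therefore gives
\[
L=O_p(M/t_*)=O_p(t_*^{-1/2}).
\]
In particular, $\norm\Delta\le\eta\norm F\le\eta L=o_p(1/t_*)$. For a selected noise feature $j$ with sign $s_j$, equation \eqref{eq:res} yields
\begin{equation}\label{eq:marg}
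s_jz_j=t+\sum_{i\in\cS\cap\cN}\abs{b_i}\,s_is_ju_i'u_j+o_p(1/t_*),
\end{equation}
uniformly in $j$. The sum is at least $-L$. So w.h.p.\ every selected noise feature has $s_jz_j\ge x:=t_*-t_*^{-1/3}$.

If two of the variables $\pm z_j$ have correlation at most $-1/t_*$, their sum has variance at most $2(1-1/t_*)$. The probability that both reach $x$ is then at most
\[
\exp\{-x^2(1+1/t_*)\}=p^{-2}\exp\{-t_*+O(t_*^{2/3})\}.
\]
There are at most $4p^2$ pairs, so w.h.p.\ this happens for none of them. Thus $s_is_ju_i'u_j>-1/t_*$ for all pairs of selected noise features. The sum in \eqref{eq:marg} is consequently at least $-L/t_*=o_p(1/t_*)$.

The same reasoning applies to the pure noise problem at $t_M$, with $\delta=\Delta=0$. In addition, $W=V_0(t_M)/M+o_p(1)$ by Lemma~\ref{Lem:mom}. We conclude that there is a nonrandom positive sequence $\kappa=o(1/t_*)$ such that w.h.p.
\begin{equation}\label{eq:small}
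V(t)\le R(t-\kappa)\ \text{ whenever }m(t)\le M,\qquad W\le R(t_M-\kappa)/M+o_p(1).
\end{equation}
Note that $m(t-\kappa)=\{1+o(1)\}\,m(t)$.

\medskip\noindent\emph{Step 4: Theorem~\ref{Thm:main}(ii).}
Let $d_1=\min(\sqrt{d\log p},\log^2p)$. Where $m(t)\ge d_1$, use \eqref{eq:large}. Where $M\le m(t)\le d_1$, \eqref{eq:mid} gives $V=O_p(d_1)=o_p(d)$. Where $m(t)\le M$, \eqref{eq:small} gives $V\le R(t_M-\kappa)=O_p(M)$. Altogether,
\begin{equation}\label{eq:all}
V(t)\le\{1+o_p(1)\}\{m(t)+d\},
\end{equation}
and \eqref{eq:sig} completes the argument.

\medskip\noindent\emph{Step 5: a bound at a random penalty.}
Let $q\in(0,1)$, and let $\nu\ge0$ be a nonrandom sequence of integers. Suppose that on an event $\cE$ we are given a random $\hat t\in\Lambda_k$ such that $V=V(\hat t)$ and $m=m(\hat t)$ satisfy
\begin{equation}\label{eq:comply}
V\ge1,\qquad m\le\{q+o_p(1)\}(\nu+V).
\end{equation}
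We claim that
\begin{equation}\label{eq:claim}
\limsup\Ex\Bigl(\frac{V}{\nu+V}\,1_\cE\Bigr)\le q .
\end{equation}

By passing to subsequences, we may assume that $\nu\ge(\log p)^{3/2}$ either for all $n$ or for no $n$. Use \eqref{eq:all} with $d=(\log p)^{5/4}$. In the first case, \eqref{eq:comply} gives $V\le\{q+o_p(1)\}(\nu+V)$, and the claim follows. In the second case it gives $m\le\{q+o_p(1)\}(\nu+m+d)$. Since $q<1$, we then have $m\le\log^2p$ w.h.p.\ on $\cE$.

For the second case, fix $q<q_1<\alpha<1$, and take $K=\lceil M/q_1\rceil$ in Lemma~\ref{Lem:simes}. Then $m(c_K)\ge(\alpha/q_1)M$, so $c_K\le t_M-\kappa$ for large $n$. We show that $V/(\nu+V)\le Y+o_p(1)$ on $\cE$.

If $m\le M$, let $i=\min(K,\nu+V)$. Then w.h.p.
\[
m(\hat t-\kappa)\le\{1+o_p(1)\}\min\{M,\,q(\nu+V)\}\le\alpha i .
\]
By \eqref{eq:small}, $R(c_i)\ge V$. It follows that $I\ge i$ and $R(c_I)\ge V$. Therefore
\[
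\frac V{\nu+V}\le\frac{R(c_I)}{\nu+R(c_I)}\le\frac{R(c_I)}{I}=Y .
\]

If $M<m\le\log^2p$, then \eqref{eq:mid} and \eqref{eq:small} give $V/m\le R(c_K)/M+o_p(1)$. Dividing \eqref{eq:comply} by $m$ and using $\nu/m\le\nu/M$, we obtain $\nu+R(c_K)\ge\{1-o_p(1)\}M/q$. This exceeds $K$ w.h.p., so $I=K$. Since $K\le M/q$ for large $n$,
\[
\frac V{\nu+V}\le\{q+o_p(1)\}\frac Vm\le\frac{R(c_K)}{K}+o_p(1)=Y+o_p(1).
\]

The ratio $V/(\nu+V)$ is at most one, so Lemma~\ref{Lem:simes} bounds the left side of \eqref{eq:claim} by $\alpha$. Letting $\alpha$ decrease to $q$ proves the claim.

\medskip\noindent\emph{Step 6: the remaining assertions.}
For Theorem~\ref{Thm:main}(i), let $\cE$ be the event in its statement and $\hat t$ a penalty at which it occurs. By \eqref{eq:sig}, condition \eqref{eq:comply} holds with $q=\alpha$ and $\nu=0$. Then \eqref{eq:claim} reads $\limsup\Pr(\cE)\le\alpha$.

For Theorem~\ref{Thm:fdr}(i), choose a nonrandom $d$ with $d/\log p\to\infty$ and $d/\abs{\widehat\cS}=o_p(1)$, and apply Theorem~\ref{Thm:main}(ii).

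For Theorem~\ref{Thm:fdr}(ii), let $\cE=\{\widehat\cS\cap\cN\ne\emptyset\}$. On this event $\abs{\widehat\cS}=\{1+o_p(1)\}(\nu+V)$. Hence \eqref{eq:comply} holds and $\FDP=V/(\nu+V)+o_p(1)$, so \eqref{eq:claim} applies.

Finally, for $x\in(q,1)$, the event $\FDP>x$ implies $V(\hat\lam)\ge(x/q)\FDh(\hat\lam)$. Theorem~\ref{Thm:main}(i) and Fatou's lemma give
\[
\limsup\Ex(\FDP)\le q+\int_q^1\frac qx\,dx=q\{1+\log(1/q)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:design}]
Constants in this proof may depend on those in the statement. Let $\Xi$ be the matrix whose rows are the copies of $\xi$, and let $H$ be the centering matrix. The singular values of $\Xi$ are $\sqrt n+O_p(\sqrt k)$ \citep[Theorem~4.6.1]{Vershynin2018}, and $\norm{\Xi-H\Xi}=O_p(\sqrt k)$. So w.h.p.\ the singular values of $H\Xi$ lie in $[\sqrt n/2,2\sqrt n]$. The columns of $H\Xi\Sigma_\cA^{1/2}$ then have norm at most $2\sqrt n$, and the least singular value of $U_\cA$ is bounded away from zero.

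Condition on $U_\cN$. For fixed unit vectors $a$ and $w$, the variable $w'\Xi a$ is sub-Gaussian. Take $1/4$-nets, each with at most $9^k$ points, of the unit spheres in $\mathbb R^{\abs\cA}$ and in each span of at most $k$ noise columns. There are at most $(p+1)^k$ such spans. A union bound gives $\sup\abs{w'\Xi a}=O_p(\sqrt{k\log p})$ over all these spheres. As $Hw=w$, part (a) of (A2) holds with $O_p(\sqrt{k\log p/n})$ in place of $\eta$.

For part (b), the support condition follows from $\abs\cA\le k$. Let $P_\cA$ project onto the span of $U_\cA$. Then $\delta=P_\cA\tilde r-P_\cA\veps$ and $\norm{U_\cA'\tilde r}\le t\sqrt k$. Hence $\norm\delta=(t+1)\,O_p(\sqrt k)$, uniformly in $t$. Let $g_j$ be the raw column of noise feature $j$. Since $H\delta=\delta$, we have $u_j'\delta=g_j'\delta/\norm{Hg_j}$. Bernstein's inequality gives $\min_j\norm{Hg_j}\ge\sqrt n/2$ w.h.p. The column $g_j$ has independent sub-Gaussian entries and is independent of $\delta$. A union bound over $j\in\cN$ and $t\in\Lambda$ therefore gives
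\[
\max_{j,t}\ \abs{u_j'\delta}/(t+1)=O_p(\sqrt{k\log p/n}).
\]
Because $k\log^3p=o(n)$, we can choose $\eta=o(1/\log p)$ with $\sqrt{k\log p/n}=o(\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:sharp}]
Condition (A2) is trivial here. Since $\norm r\le\norm\veps$, we have $\hat\sigma^2\le\norm\veps^2/(n-k)$ on $\Lambda_k$. Together with \eqref{eq:sig}, this gives $\FDh=\{1+o_p(1)\}\,m(t)$ for $t\le t_*$.

(i) Let $B=\lceil\log p\rceil$ and $\Lambda=\{\tau(i/B):1\le i\le B^2\}$. Under orthonormality, $V(t)=R(t)$. Take finitely many values $x>0$ and grid points with $m(t)\to x$. The counts at these points converge jointly to the values $\Pi(x)$ of a unit Poisson process. Letting the finite set increase to a dense one, the lower limit of the probability in question is at least $\Pr\{\Pi(x)>x/\alpha\text{ for some }x\}$. If $\Gamma_i$ are the arrival times of $\Pi$, then $\inf_i\Gamma_i/i$ is uniform on $(0,1)$; see, for example, \citet[Section~2.2]{Su2018}. The last probability thus equals $\alpha$, and Theorem~\ref{Thm:main}(i) supplies the matching upper bound.

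(ii) Choose $x\to\infty$ with $d=o(x)$ and $x=o(\log p)$. Put $t=\tau(x)$, and let $u_i'u_j=1/t^2$ for $i\ne j$. By Lemma~\ref{Lem:mom}, $V=O_p(x)$ and
\[
\max_j\abs{T_j-z_j}\le L_0/t^2=O_p(x/t^3)=o_p(1/t).
\]
So for each fixed $a>0$, w.h.p.\ $R(t+a/t)\le V\le R(t-a/t)$. Write $z_j=Z/t+(1-t^{-2})^{1/2}w_j$, with $Z$ and the $w_j$ independent standard normal. Given $Z$, the count $R(t\pm a/t)$ is binomial with mean $\{1+o(1)\}\,x\,e^{\mp a-1/2}\cosh Z$, which tends to infinity. Hence $R(t\pm a/t)/x\to e^{\mp a-1/2}\cosh Z$ in probability. Letting $a\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bellec and Zhang(2021)]{Bellec2021}
Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.

\bibitem[Bellec and Zhang(2023)]{Bellec2023}
Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.} 51, 391--436.

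\bibitem[Benjamini and Hochberg(1995)]{Benjamini1995}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.

\bibitem[Benjamini and Yekutieli(2001)]{Benjamini2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

\bibitem[Borell(1975)]{Borell1975}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

\bibitem[Breheny(2019)]{Breheny2019}
Breheny, P. (2019). Marginal false discovery rates for penalized regression models. \emph{Biostatistics} 20, 299--314. Theorem numbers refer to arXiv:1607.05636.

\bibitem[B\"uhlmann and van de Geer(2011)]{Buhlmann2011}
B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

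\bibitem[Celentano et al.(2023)]{Celentano2023}
Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51, 2194--2220.

\bibitem[Daniels(1945)]{Daniels1945}
Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. A} 183, 405--435.

\bibitem[Dobriban(2026)]{Dobriban2026}
Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

\bibitem[Drysdale et al.(2019)]{Drysdale2019}
Drysdale, E., Peng, Y., Hanna, T. P., Nguyen, P. and Goldenberg, A. (2019). The false positive control lasso. arXiv:1903.12584.

\bibitem[Efron(2007)]{Efron2007}
Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.

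\bibitem[Lei(2026)]{Lei2026}
Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

\bibitem[McCoy and Tropp(2014)]{McCoy2014}
McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51, 926--963.

\bibitem[Miller and Breheny(2019)]{Miller2019}
Miller, R. E. and Breheny, P. (2019). Marginal false discovery rate control for likelihood-based penalized regression models. \emph{Biom. J.} 61, 889--901.

\bibitem[Simes(1986)]{Simes1986}
Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.

\bibitem[Su(2018)]{Su2018}
Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

\bibitem[Su et al.(2017)]{SuBC2017}
Su, W., Bogdan, M. and Cand\`es, E. (2017). False discoveries occur early on the Lasso path. \emph{Ann. Statist.} 45, 2133--2150.

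\bibitem[Tibshirani(1996)]{Tibshirani1996}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58, 267--288.

\bibitem[Tibshirani and Taylor(2012)]{Tibshirani2012}
Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40, 1198--1232.

\bibitem[Vershynin(2018)]{Vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wei(2026)]{Wei2026}
Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\bibitem[Zhou(2014)]{Zhou2014}
Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.} 109, 1495--1516.

\bibitem[Zou et al.(2007)]{Zou2007}
Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.} 35, 2173--2192.

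\end{thebibliography}

\end{document}
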